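\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\RI}{\mathrm{RI}}
\DeclareMathOperator{\clip}{clip}

\title{Randomly Projected Convex Clustering with Arbitrary Weights:\\ Lifting, Recovery Guarantees, and the Optimal Dimension $\sqrt{\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far a Gaussian random projection can reduce the dimension of the weighted convex clustering model on $n$ points. For any fixed accuracy, the answer is $\Theta(\sqrt{\log n})$. For arbitrary data and arbitrary nonnegative weights, we prove that embedding dimension $m=O(\eps^{-2}(\sqrt{\log n}+\log(1/\eps)))$ preserves the optimal value up to a factor $1\pm\eps$, and the optimal solution up to a squared error of $\eps$ times that value. This yields approximate recovery of the cluster memberships. We further construct instances with two clusters that the original model recovers perfectly, while for $m=o(\sqrt{\log n})$ the projected model has Rand index at most about $1/2$ for every value of the tuning parameter. The upper bound follows from a new lifting theorem: any $n$ points chosen after seeing the projection can be lifted to the original space so that no distance exceeds $1+\eps$ times its expected value in the projected space.
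\end{abstract}

\section{Introduction}
Convex clustering replaces the combinatorial search of K-means by a strongly convex problem, which needs neither an initialization nor the number of clusters \citep{pelckmans,hocking,lindsten}. For data $A=(a_1,\dots,a_n)\in\R^{d\times n}$, weights $w_{ij}=w_{ji}\ge0$ and a parameter $\gamma>0$, it solves
\begin{equation}\tag{CCM}\label{CCM}
\min_{X\in\R^{d\times n}}\ J_\gamma(X):=\frac12\sum_{i=1}^n\|x_i-a_i\|^2+\gamma\sum_{i<j}w_{ij}\|x_i-x_j\|,
\end{equation}
and puts $i$ and $j$ in the same cluster when $x_i=x_j$. The model has recovery guarantees \citep{panahi,sun} and efficient solvers \citep{chi,sun}, and it is usually run with sparse nearest-neighbor weights. It becomes expensive when $d$ is large. \citet{wang} therefore proposed to draw a random matrix $\Pi\in\R^{m\times d}$, keep the weights, and solve
\begin{equation}\tag{RPCCM}\label{RP}
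\min_{\hat X\in\R^{m\times n}}\ \hat J_\gamma(\hat X):=\frac12\sum_{i=1}^n\|\hat x_i-\Pi a_i\|^2+\gamma\sum_{i<j}w_{ij}\|\hat x_i-\hat x_j\|.
\end{equation}

Their analysis starts from a sufficient condition of \citet{sun} for recovering $K$ hidden clusters on an interval $[\gamma_{\min},\gamma_{\max})$. Using the Johnson--Lindenstrauss (JL) lemma \citep{JL}, they show that this condition survives projection to $m=O(\eps^{-2}\log n)$ dimensions. They also give a guarantee with $m=O(\eps^{-2}\log K)$. The sufficient condition requires $w_{ij}>0$ for every pair inside a cluster, which excludes sparse weights. In the arXiv version, which we follow, the second guarantee also requires $\gamma_{\max}/\gamma_{\min}>\sqrt{d/m}$, so that $m$ must grow linearly with $d$ when this ratio is bounded. These results do not say which dimension the model itself needs, or whether that dimension is independent of $n$.

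The corresponding question has been studied extensively for other clustering models. For the costs of K-means and K-medians, $O(\eps^{-2}\log(K/\eps))$ dimensions suffice \citep{MMR}, improving on \citet{cohen}. For facility location, single linkage, K-medoids and min-sum clustering, there are bounds in terms of the doubling dimension, in some cases with a $\log\log n$ term \citep{narayanan,jiang,dallal}. The difficulty in \eqref{CCM} is that $n$ free points are coupled through an arbitrary graph. Applying the JL lemma to an optimal dual solution shows that $O(\eps^{-2}\log n)$ dimensions preserve the optimal value. We know of no better earlier bound for general weights.

In this paper, we will show that the correct order is $\sqrt{\log n}$. The square root arises as follows. A fixed vector is distorted with probability $\exp(-\Omega(m))$. This is small enough that distorted regions of the graph can be cut away at any of about $m$ geometric scales. A random walk on $n$ vertices gains at most $\log n$ entropy over all scales together. Hence, at one of those $m$ scales, an extremal configuration looks locally as if it had dimension $(\log n)/m$. A projection to $\R^m$ preserves such a local piece once $(\log n)/m\ll m$.

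Our main contributions are the following.
\begin{enumerate}
\item We prove a lifting theorem for Gaussian projections to $O(\sqrt{\log n})$ dimensions (Theorem~\ref{thm:lift}). It makes no reference to weights or to an objective function.
\item We deduce that \eqref{RP} approximates the value and the solution of \eqref{CCM} along the clustering path, with no assumption on the data or the weights (Theorem~\ref{thm:main}). This gives a cluster recovery guarantee (Corollary~\ref{cor:rec}).
\item We prove that $\Omega(\sqrt{\log n})$ dimensions are necessary, both for the value and for cluster recovery, already when $K=2$ (Theorem~\ref{thm:lower}). No bound in terms of $K$ alone holds for general weights.
\end{enumerate}

Section~\ref{sec:pre} collects notation and standard tools. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:con} lists the questions that remain open.

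\section{Preliminaries}\label{sec:pre}
In this section, we fix the setting and record the facts about convex clustering and Gaussian matrices that we use.

\subsection{Problem Settings}
The data $A$, with $n\ge2$, and the weights are arbitrary and are fixed before $\Pi$ is drawn. We take $\Pi=G/\sqrt m$, where $G$ has independent standard normal entries. The solutions of \eqref{CCM} and \eqref{RP} are $X(\gamma)$ and $\hat X(\gamma)$, and the optimal values are $J^*(\gamma)$ and $\hat J^*(\gamma)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change from line to line.

The edges of a graph are oriented arbitrarily. For a function $F$ on the vertices and an edge $e=(u,v)$, we put $\nabla F_e=F_u-F_v$. A scalar $c_e$ attached to this edge is also written $c_{uv}=c_{vu}$.

\begin{definition}
Let $\mathcal V$ be a partition of $\{1,\dots,n\}$ into $K\ge2$ clusters. We say that \eqref{CCM} \emph{perfectly recovers} $\mathcal V$ at $\gamma$ if $x_i(\gamma)=x_j(\gamma)$ holds exactly when $i$ and $j$ share a cluster. The \emph{separation} $\Delta$ is then the least distance between distinct columns of $X(\gamma)$. For a tolerance $\tau\ge0$, a pair $\{i,j\}$ is \emph{correct} if the statements ``$\|\hat x_i(\gamma)-\hat x_j(\gamma)\|\le\tau$'' and ``$i$ and $j$ share a cluster'' are both true or both false. The fraction of correct pairs is denoted by $\RI_\tau(\gamma)$. For $\tau=0$ it is the Rand index of the partition returned by \eqref{RP}.
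\end{definition}

\subsection{Basic Properties of the Convex Clustering Model}
The following facts hold for both models. A matrix $X$ is optimal if and only if
\begin{equation}\label{eq:kkt}
a_i-x_i=\gamma\sum_{j\ne i}w_{ij}z_{ij}\qquad(1\le i\le n)
\end{equation}
for some $z_{ij}=-z_{ji}$ with $\|z_{ij}\|\le1$ and with $z_{ij}=(x_i-x_j)/\|x_i-x_j\|$ whenever $x_i\ne x_j$. Strong convexity gives
\begin{equation}\label{eq:strong}
\tfrac12\|X-X(\gamma)\|_F^2\le J_\gamma(X)-J^*(\gamma)\qquad\text{for all }X.
\end{equation}
For $0<\gamma\le\gamma'$ we have
\begin{equation}\label{eq:path}
J^*(\gamma)\le J^*(\gamma')\le\frac{\gamma'}{\gamma}J^*(\gamma),\qquad
\|X(\gamma')-X(\gamma)\|_F\le\Big(\frac{\gamma'}\gamma-1\Big)\sqrt{2J^*(\gamma)}.
\end{equation}
The last inequality follows from $\|A-X(\gamma)\|_F^2\le2J^*(\gamma)$ and from monotonicity of the subdifferential of the penalty, which gives $\langle (A-X(\gamma'))-\frac{\gamma'}{\gamma}(A-X(\gamma)),\,X(\gamma')-X(\gamma)\rangle\ge0$.

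\subsection{Gaussian Random Projections}
For a fixed vector $y$ we have $\E\|\Pi y\|^2=\|y\|^2$ and $\E\|\Pi y\|^4\le3\|y\|^4$, and for $u>0$,
\begin{equation}\label{eq:tail}
\PP\big[\|\Pi y\|>(1+u)\|y\|\big]\le \exp(-u^2m/2),\qquad \PP\big[\|\Pi y\|<(1-u)\|y\|\big]\le \exp(-u^2m/2).
\end{equation}
A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it exceeds its mean by $u$ with probability at most $\exp(-u^2/2)$. We also use the Sudakov--Fernique inequality \citep[Theorem 2.2.3]{adler}: if two bounded Gaussian processes satisfy $\E Y_a=\E Z_a$ and $\E(Y_a-Y_b)^2\le\E(Z_a-Z_b)^2$ for all indices $a,b$, then $\E\sup Y\le\E\sup Z$. The next lemma is a variant of the Chevet--Gordon inequality \citep{gordon}.

\begin{lemma}\label{lem:ell}
Let $B$ be a fixed matrix with $d$ rows and let $\eps\sqrt m\ge4$. With probability at least $1-\exp(-\eps^2m/8)$,
\[
\|\Pi B\xi\|\le(1+\eps)\|B\xi\|+\frac{2\|B\|_F}{\sqrt m}\|\xi\|\qquad\text{for all }\xi.
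\]
\end{lemma}

\begin{proof}
Let $\xi$ range over the vectors orthogonal to $\ker B$ with $\|B\xi\|\le1$, and let $y$ range over the unit sphere of $\R^m$. Put $\Phi(G)=\max_{\xi,y}(\langle y,GB\xi\rangle-2\|B\|_F\|\xi\|)$. For $\|x\|,\|x'\|\le1$ and unit vectors $y,y'$,
\[
\|yx^\top-y'x'^\top\|_F^2=\|x-x'\|^2+\langle x,x'\rangle\|y-y'\|^2\le\|x-x'\|^2+\|y-y'\|^2.
\]
We may therefore compare $\langle y,GB\xi\rangle$ with $\langle g',y\rangle+\langle g,B\xi\rangle$, where $g,g'$ are independent standard Gaussian vectors. This gives $\E\Phi\le\sqrt m+\E\Psi$ with $\Psi(g)=\max_\xi(\langle g,B\xi\rangle-2\|B\|_F\|\xi\|)$. The function $\Psi$ is $1$-Lipschitz. It vanishes when $\|B^\top g\|\le2\|B\|_F$, which has probability at least $3/4$. So $\frac34(\E\Psi)^2\le\operatorname{Var}\Psi\le1$, and $\E\Psi\le2$. Since $\Phi$ is also $1$-Lipschitz, $\Phi\le\sqrt m+2+\eps\sqrt m/2\le(1+\eps)\sqrt m$ with the stated probability. The claim follows by homogeneity.
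\end{proof}

\section{The Randomly Projected Model with Arbitrary Weights}\label{sec:upper}
In this section, we first construct a cutoff function that removes the regions of a graph where $\Pi$ behaves badly. We then use it to prove the lifting theorem and the guarantees for \eqref{RP}.

In Proposition~\ref{prop:cut} and in all proofs of this section, $\eps$ is below a small absolute constant, $\delta\in(0,1)$, and
\begin{equation}\label{eq:par}
s=\sqrt{\log n}+\log\frac1{\eps\delta},\qquad \rho=\exp(-s),\qquad \eta=\rho^8,\qquad \kappa=\eps\sqrt s,\qquad m\ge\frac{400\,s}{\eps^2}.
\end{equation}
Thus $s$ is large, $\log n\le s^2$ and $\rho\le\eps\delta$. We write $\E_\Omega$ for expectation conditioned on an event $\Omega$. Two consequences of \eqref{eq:tail} will be used repeatedly.
\begin{itemize}
\item[(G1)] For any fixed family of at most $\exp(3s^2)$ vectors $y$, with probability at least $1-\rho^3$ all of them satisfy $\|\Pi y\|\le(1+\kappa)\|y\|$.
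\item[(G2)] If $\PP[\Omega]\ge\delta$, then $\E_\Omega Z\le\rho^{-1}\E Z$ for every $Z\ge0$, and $\E_\Omega\|\Pi y\|^2\le(1+4\eps)\|y\|^2$ for every fixed $y$.
\end{itemize}
For the last claim, note that by Cauchy--Schwarz the event $\|\Pi y\|>(1+\eps)\|y\|$ contributes at most $\sqrt3\rho^{99}\|y\|^2$.

\subsection{A Cutoff Function for Nearly Harmonic Maps}
The next proposition is where $\sqrt{\log n}$ enters. Its first step adapts the entropy method of \citet{erschler} and \citet{BDKY}, who control gradients of harmonic functions by entropy increments. That slow growth leaves room for few harmonic functions is also the principle behind \citet{kleiner}.

\begin{proposition}\label{prop:cut}
Assume \eqref{eq:par}. Consider a graph on a vertex set $U$, without isolated vertices, whose numbers of vertices and edges are at most $\exp(3s^2)$. Let $c_e>0$, and let $F:U\to\R^d$ satisfy $0<\ell_e:=\|\nabla F_e\|\le\eta$ on every edge. Put $b_v=\sum_{u\sim v}c_{uv}(F_u-F_v)$ and suppose that
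\[
\sum_ec_e\ell_e^2+\sum_v\|b_v\|\le M.
\]
Then there are deterministic numbers $\sigma_e\ge0$ with $\sum_ec_e\ell_e\sigma_e\le C\eps M$, and random variables $\chi_v=\chi_v(\Pi)\in[0,1]$, such that:
\begin{enumerate}
\item[(a)] with probability at least $1-\rho^3$, every edge $e=(u,v)$ with $\chi_u>0$ satisfies $\|\Pi\nabla F_e\|\le(1+\eps)\ell_e+\sigma_e$;
\item[(b)] $\PP[\chi_v<1]\le\rho^3$ for every $v$;
\item[(c)] $\sum_ec_e\ell_e\,\E|\nabla\chi_e|\le C\rho^3M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\mu_v=\sum_{e\ni v}c_e\ell_e^2+\|b_v\|$, so that $\sum_v\mu_v\le2M$. Consider the continuous-time random walk with generator
\[
(\cL\varphi)_v=\mu_v^{-1}\sum_{u\sim v}c_{uv}(\varphi_u-\varphi_v).
\]
Let $P_t=\exp(t\cL)$ have entries $p_t(v,y)$. We have $-\sum_v\mu_v(\cL\varphi)_v\psi_v=\sum_ec_e\nabla\varphi_e\nabla\psi_e$, so $\cL$ is self-adjoint in $L^2(\mu)$. The choice of $\mu$ gives
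\begin{equation}\label{eq:drift}
\|(\cL F)_v\|\le1,\qquad \mu_v^{-1}\sum_{e\ni v}c_e\ell_e^2\le1.
\end{equation}

\emph{Step 1: a time at which the entropy grows slowly.}
For $e=(u,v)$ define $\xi_e(t)=\sqrt{p_t(u,\cdot)}-\sqrt{p_t(v,\cdot)}\in\R^U$ and $h_e(t)=\|\xi_e(t)\|$. The function
\[
H(t)=-\sum_v\mu_v\sum_yp_t(v,y)\log p_t(v,y)
\]
takes values in $[0,2M\log|U|]\subseteq[0,6Ms^2]$. For $t>0$, the function $p_t(\cdot,y)$ is positive on the component of $y$, vanishes elsewhere, and solves $\partial_tp=\cL p$. Summing by parts in that component and using $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, we obtain
\[
H'(t)=\sum_y\sum_ec_e\,\nabla p_t(\cdot,y)_e\,\nabla\log p_t(\cdot,y)_e\ge4\sum_ec_eh_e(t)^2.
\]
Since $\int_\eta^{\sqrt\eta}dt/t=4s$, some $t\in[\rho^8,\rho^4]$ satisfies the first inequality in
\begin{equation}\label{eq:hell}
\sum_ec_eh_e^2\le\frac{sM}t,\qquad\sum_ec_e\ell_eh_e\le M\sqrt{\frac st}.
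\end{equation}
The second follows by Cauchy--Schwarz. We fix this $t$ and write $p_v(y)=p_t(v,y)$.

\emph{Step 2: moments of the walk.}
Let $\Phi(x)=(t+\|x\|^2)^2$ on $\R^d$. Its gradient at $x$ has norm at most $4\Phi(x)/t$. Its Hessian has norm at most $36\Phi(x)/t$ at all points within distance $\sqrt t$ of $x$. All edges have $\ell_e\le\eta\le\sqrt t$. By Taylor's formula and \eqref{eq:drift}, the function $\varphi_y=\Phi(F_y-F_v)$ satisfies $\cL\varphi\le22\varphi/t$. Gronwall's inequality gives $(P_t\varphi)_v\le \exp(22)\,t^2$. Hence
\begin{equation}\label{eq:mom}
\sum_yp_v(y)\|F_y-F_u\|^4\le Ct^2\qquad\text{if $u=v$ or $u\sim v$.}
\end{equation}

\emph{Step 3: edges lie close to local ellipsoids.}
Let $\clip$ be the nearest-point map onto the ball of radius $r_0=\sqrt t/\rho^2$ about the origin. Let $B_v$ be the matrix whose column indexed by $y\in U$ is $\sqrt{p_v(y)}\,\clip(F_y-F_v)$. By \eqref{eq:mom}, and because $\clip$ is $1$-Lipschitz,
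\begin{equation}\label{eq:B}
\|B_v\|_F\le C\sqrt t,\qquad\|B_u-B_v\|_F\le\ell_e+r_0h_e\quad\text{for }e=(u,v).
\end{equation}
For $e=(u,v)$ put $\zeta_e=\nabla F_e-2B_u\xi_e$. We claim that
\begin{equation}\label{eq:rem}
\sum_ec_e\ell_e\|\zeta_e\|\le Cs\rho^2M.
\end{equation}
Write $D_y=F_y-F_u$. From $p_u-p_v=\xi_e(\sqrt{p_u}+\sqrt{p_v})=2\xi_e\sqrt{p_u}-\xi_e^2$ we get
\begin{align*}
\nabla(P_tF)_e=\sum_y(p_u(y)-p_v(y))D_y={}&2B_u\xi_e-\sum_y\xi_e(y)^2\clip(D_y)\\
&+\sum_y\xi_e(y)\big(\sqrt{p_u(y)}+\sqrt{p_v(y)}\big)\big(D_y-\clip(D_y)\big).
\end{align*}
We have $\|D_y-\clip(D_y)\|\le\|D_y\|^2/r_0$. So Cauchy--Schwarz and \eqref{eq:mom} give
\begin{equation}\label{eq:three}
\|\zeta_e\|\le\|\nabla(F-P_tF)_e\|+r_0h_e^2+Ch_et/r_0.
\end{equation}
The spectral theorem, the inequality $x(1-\exp(-tx))^2\le tx^2$ for $x\ge0$, and \eqref{eq:drift} give
\[
\sum_ec_e\|\nabla(F-P_tF)_e\|^2\le t\sum_v\mu_v\|(\cL F)_v\|^2\le2tM.
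\]
Now multiply \eqref{eq:three} by $c_e\ell_e$ and sum, using \eqref{eq:hell} and $\ell_e\le\eta$. The three terms contribute at most
\[
M\sqrt{2t}\le\sqrt2\rho^2M,\qquad \eta r_0sM/t\le s\rho^2M,\qquad C\sqrt s\,\rho^2M,
\]
respectively. This proves \eqref{eq:rem}.

\emph{Step 4: the cutoff.}
By \eqref{eq:B} there is an absolute constant $C_1\ge1$ such that $\omega=C_1\sqrt{t/m}$ is at least $2\|B_v\|_F/\sqrt m$ for all $v$. Define
\[
Z_v=\max_{\|\xi\|\le1}\big(\|\Pi B_v\xi\|-(1+\eps)\|B_v\xi\|\big),\qquad\chi_v=\min\{1,(2-Z_v/\omega)_+\}.
\]
Lemma~\ref{lem:ell} gives $\PP[\chi_v<1]\le\exp(-\eps^2m/8)$, which implies (b).

By (G1), with probability at least $1-\rho^3$ all edges satisfy $\|\Pi\zeta_e\|\le2\sqrt s\|\zeta_e\|$. If moreover $\chi_u>0$, then $Z_u\le2\omega$, and so
\[
\|\Pi\nabla F_e\|\le(1+\eps)\|2B_u\xi_e\|+4\omega h_e+\|\Pi\zeta_e\|\le(1+\eps)\ell_e+\sigma_e,
\qquad\sigma_e:=4\omega h_e+4\sqrt s\|\zeta_e\|.
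\]
This is (a). By \eqref{eq:hell} and \eqref{eq:rem}, $\sum_ec_e\ell_e\sigma_e\le CM(\sqrt{s/m}+s^{3/2}\rho^2)\le C\eps M$.

Finally, $|Z_u-Z_v|\le\|\Pi(B_u-B_v)\|_F+2\|B_u-B_v\|_F$, and $\nabla\chi_e=0$ unless $\chi_u<1$ or $\chi_v<1$. By Cauchy--Schwarz,
\[
\E|\nabla\chi_e|\le C\omega^{-1}\exp(-\eps^2m/16)\,\|B_u-B_v\|_F.
\]
We have $\omega^{-1}\le\sqrt m\,\rho^{-4}$ and $\sqrt m\exp(-\eps^2m/16)\le C\eps^{-1}\exp(-\eps^2m/32)\le C\rho^{11}$. By \eqref{eq:B} and \eqref{eq:hell}, $\sum_ec_e\ell_e\|B_u-B_v\|_F\le M(1+\sqrt s\rho^{-2})\le CM\rho^{-3}$. Together these bounds give (c).
\end{proof}

\subsection{A Lifting Theorem for the Random Projection}
\citet{MMR} analyze K-medians by lifting a single center to the original space, through a robust form of Kirszbraun's theorem. Here we must lift $n$ points at once and also control the distances among them.

\begin{theorem}[Lifting]\label{thm:lift}
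There is an absolute constant $C_*$ with the following property. Let $\eps,\delta\in(0,1/2)$, let $a_1,\dots,a_n\in\R^d$, and let
\begin{equation}\label{eq:m}
m\ge C_*\eps^{-2}\Big(\sqrt{\log n}+\log\frac1{\eps\delta}\Big).
\end{equation}
Let $\Omega$ be an event with $\PP[\Omega]\ge\delta$, and let $\hat x_1,\dots,\hat x_n\in\R^m$ be arbitrary integrable functions of $\Pi$. Then there are deterministic points $x_1,\dots,x_n\in\R^d$ such that, for all $i$ and $j$,
\[
\|x_i-x_j\|\le(1+\eps)\,\E_\Omega\|\hat x_i-\hat x_j\|,\qquad\|x_i-a_j\|\le(1+\eps)\,\E_\Omega\|\hat x_i-\Pi a_j\|.
\]
\end{theorem}

The proof first turns the extension problem into a statement about a reversible random walk by duality, in the spirit of \citet{ball}.

\begin{proof}
After rescaling $\eps$, it suffices to obtain the factor $1+C\eps$ under \eqref{eq:par}.

\emph{Step 1: an extremal lifting is harmonic.}
Let $S$ and $T$ be disjoint copies of $\{1,\dots,n\}$. Put $f_i=\hat x_i$ on $S$ and $f_j=\Pi a_j$ on $T$. Fix a positive integer $k$, and define a metric on $S\cup T$ by $D(u,v)=\E_\Omega\|f_u-f_v\|+1/k$ for $u\ne v$. Join every two vertices that are not both in $T$. Among the maps $F:S\cup T\to\R^d$ with $F_j=a_j$ on $T$, choose one that minimizes
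\[
L=\max_e\|\nabla F_e\|/D(e).
\]
A minimizer exists by coercivity. We will show that $L\le1+C\eps$. The theorem then follows by taking a convergent subsequence as $k\to\infty$. We may assume that $L\ge1$.

The map $F$ minimizes a maximum of the smooth convex functions $\|\nabla F_e\|^2/D(e)^2$. Hence a convex combination of the gradients of the active ones vanishes. This gives a nonempty set of edges, each with $\ell_e:=\|\nabla F_e\|=LD(e)>0$, and numbers $c_e>0$ on them such that
\begin{equation}\label{eq:harm}
\sum_{u\sim v}c_{uv}(F_u-F_v)=0\qquad\text{for all }v\notin T.
\end{equation}
From now on we use only these edges. Put
\[
M=\sum_ec_e\ell_e^2>0,\qquad g=f-\Pi F,\qquad\lambda_v=L\min_{j\in T}D(v,j).
\]
Both $g$ and $\lambda$ vanish on $T$, and $\lambda>0$ elsewhere. By (G2), $\E_\Omega\|g_u-g_v\|\le3LD(u,v)$ for all pairs of vertices. Therefore
\begin{equation}\label{eq:data}
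\E_\Omega\|\nabla f_e\|\le\ell_e/L,\qquad\E_\Omega\|\nabla g_e\|\le3\ell_e,\qquad\E_\Omega\|g_v\|\le3\lambda_v,\qquad|\nabla\lambda_e|\le\ell_e.
\end{equation}

\emph{Step 2: subdivision and rescaling.}
Subdivide every edge $e=(u,v)$ into $N=\lceil\eta^{-2}\rceil$ equal pieces, each with coefficient $Nc_e$, and interpolate $F$, $f$ and $g$ linearly. At the new vertex at distance $x\in(0,\ell_e)$ from $u$, put $\lambda=\min\{\lambda_u+x,\lambda_v+\ell_e-x\}$. This preserves $M$, \eqref{eq:harm} and \eqref{eq:data}, and we keep the same notation for the new graph. Its numbers of vertices and edges are at most $2n^2N\le\exp(3s^2)$.

For $e=(u,v)$ write $\Lambda_e=\lambda_u+\lambda_v$. Call $e$ \emph{short} if $\ell_e\le\eta\min\{\lambda_u,\lambda_v\}$, and \emph{long} otherwise. Only the $\lceil1/\eta\rceil$ pieces nearest to each end of an old edge can be long, so $\sum_{\rm long}c_e\ell_e^2\le4\eta M$. A long edge has $\Lambda_e\le3\ell_e/\eta$, so $\sum_{\rm long}c_e\ell_e\Lambda_e\le12M$.

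For $\alpha\in[0,1)$ and $v\notin T$, let $R_v$ be the least element of $\exp(\alpha+\mathbb Z)$ that is at least $\lambda_v$. Then $\lambda_v\le R_v\le3\lambda_v$. For uniformly random $\alpha$, a short edge has $R_u\ne R_v$ with probability at most $|\log\lambda_u-\log\lambda_v|\le3\ell_e/\Lambda_e$. Fix an $\alpha$ for which the short edges with $R_u\ne R_v$ have $\sum c_e\ell_e\Lambda_e\le3M$. Call these edges and the long ones \emph{discarded}, and the others \emph{kept}. Then
\begin{equation}\label{eq:disc}
\sum_{\rm discarded}c_e\ell_e\Lambda_e\le15M,\qquad\sum_{\rm discarded}c_e\ell_e^2\le6\eta M.
\end{equation}

The kept edges avoid $T$, and $R$ is constant on each component of the graph that they form. We apply Proposition~\ref{prop:cut} to this graph, with the map $F/R$ and the coefficients $R^2c$. The rescaled lengths are at most $\eta$. By \eqref{eq:harm}, the vector $b_v$ of the proposition has norm at most $R_v\sum c_e\ell_e$, where the sum is over the discarded edges at $v$. By \eqref{eq:disc}, the hypothesis holds with $46M$ in place of $M$.

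Multiply the resulting $\sigma_e$ by $R$. Put $\sigma_e=\kappa\ell_e$ on discarded edges, and $\chi_v=1$ at vertices without a kept edge. By the proposition and \eqref{eq:disc}, on the whole graph we have
\begin{equation}\label{eq:cut}
\sum_ec_e\ell_e\sigma_e\le C\eps M,\qquad\PP[\chi_v<1]\le\rho^3,\qquad\sum_ec_e\ell_e\Lambda_e\,\E|\nabla\chi_e|\le C\rho^3M.
\end{equation}
Using also (G1), there is an event $\mathcal G$ with $\PP[\mathcal G]\ge1-2\rho^3$ on which every edge $e=(u,v)$ satisfies
\begin{equation}\label{eq:good}
\|\Pi\nabla F_e\|\le(1+\kappa)\ell_e,\qquad\text{and}\qquad\|\Pi\nabla F_e\|\le(1+\eps)\ell_e+\sigma_e\ \text{ if }\chi_u>0.
\end{equation}

\emph{Step 3: a test function.}
We control only first moments of $g$, so we truncate it slowly. Put $\theta_v=1$ on $T$ and
\[
\theta_v=\Big(1-\frac1s\log_+\frac{\|g_v\|}{\lambda_v}\Big)_+\qquad(v\notin T).
\]
Then $\theta_v\|g_v\|\le\lambda_v/\rho$, and $\E_\Omega(1-\theta_v)\le3/s$ by \eqref{eq:data}. For $e=(u,v)$, let $\theta_e$ be the value of $\theta$ at an endpoint where $\|g\|$ is larger. Then
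\[
\|\nabla(\theta g)_e-\theta_e\nabla g_e\|=|\theta_u-\theta_v|\min\{\|g_u\|,\|g_v\|\}.
\]
This vanishes if an endpoint is in $T$. Otherwise, suppose by symmetry that $\lambda_u\le\lambda_v$. Since $\min\{a,b\}|\log a-\log b|\le|a-b|$, the right side is at most $s^{-1}(\|\nabla g_e\|+\ell_e\|g_u\|/\lambda_u)$. By \eqref{eq:data}, its conditional expectation is at most $6\ell_e/s$.

Let $\beta=\kappa/(1+\kappa)$, and define
\[
\tilde g=(1-\beta)g+\beta\chi\theta g,\qquad\psi_e=1-\beta+\beta\chi_u\theta_e\in[0,1]\quad\text{for }e=(u,v).
\]
Then $\nabla\tilde g_e=\psi_e\nabla g_e+\beta q_e$, where $q_e=\chi_u(\nabla(\theta g)_e-\theta_e\nabla g_e)+\nabla\chi_e\,\theta_vg_v$. By the estimates above, \eqref{eq:cut} and (G2),
\begin{equation}\label{eq:q}
\sum_ec_e\ell_e\,\E_\Omega\|q_e\|\le\frac{6M}s+C\rho M\le\frac{CM}s,\qquad
\E_\Omega(1-\psi_e)\le\kappa\Big(\rho^2+\frac6s\Big)\le C\eps.
\end{equation}

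\emph{Step 4: the bound on $L$.}
Since $\tilde g$ vanishes on $T$, \eqref{eq:harm} gives $\sum_ec_e\langle\Pi\nabla F_e,\nabla\tilde g_e\rangle=0$ for every $\Pi$. Substituting $\nabla g=\nabla f-\Pi\nabla F$, we get
\[
\sum_ec_e\psi_e\|\Pi\nabla F_e\|^2=\sum_ec_e\psi_e\langle\Pi\nabla F_e,\nabla f_e\rangle+\beta\sum_ec_e\langle\Pi\nabla F_e,q_e\rangle.
\]
On $\mathcal G$ we have $\beta\|\Pi\nabla F_e\|\le\kappa\ell_e$ and $\psi_e\|\Pi\nabla F_e\|\le(1+\eps)\ell_e+\sigma_e$. For the latter, use the second bound in \eqref{eq:good} if $\chi_u>0$. If $\chi_u=0$, then $\psi_e=1/(1+\kappa)$ and the first bound applies. Hence, by \eqref{eq:data}, \eqref{eq:cut} and \eqref{eq:q},
\[
\E_\Omega\Big[\mathbf 1_{\mathcal G}\sum_ec_e\psi_e\|\Pi\nabla F_e\|^2\Big]
\le\frac1L\sum_ec_e\big((1+\eps)\ell_e+\sigma_e\big)\ell_e+\frac{C\kappa M}s\le\frac{(1+C\eps)M}L+C\eps M.
\]
For each edge, the conditional probability that $\mathcal G$ fails or that $\|\Pi\nabla F_e\|<(1-\eps)\ell_e$ is at most $3\rho^2$. So the left side is at least
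\[
(1-\eps)^2\sum_ec_e\ell_e^2\big(\E_\Omega\psi_e-3\rho^2\big)\ge(1-C\eps)M.
\]
Dividing by $M$ gives $L\le1+C\eps$.
\end{proof}

\subsection{Cluster Recovery Guarantees for Arbitrary Weights}
Next, we apply the lifting theorem to the solution of \eqref{RP}.

\begin{theorem}\label{thm:main}
Let the data and the nonnegative weights be arbitrary. Let $\eps,\delta\in(0,1/2)$ and $0<\gamma_0\le\gamma_1$, and suppose that
\[
m\ge C\eps^{-2}\Big(\sqrt{\log n}+\log\frac1{\eps\delta}+\log\Big(1+\log\frac{\gamma_1}{\gamma_0}\Big)\Big)
\]
for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, every $\gamma\in[\gamma_0,\gamma_1]$ satisfies
\[
|\hat J^*(\gamma)-J^*(\gamma)|\le\eps J^*(\gamma)\qquad\text{and}\qquad\|\hat X(\gamma)-\Pi X(\gamma)\|_F^2\le\eps J^*(\gamma).
\]
\end{theorem}

\begin{proof}
Fix $\gamma$ and assume \eqref{eq:par} and \eqref{eq:m}. By \eqref{eq:path}, the path $X(\cdot)$ is Lipschitz on $I=[\gamma,(1+\eps)\gamma]$, with $\|X'\|_F\le\sqrt{2J^*(\gamma)}/\gamma$ almost everywhere. We claim that each of the following events has probability less than $\delta$:
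\[
\hat J^*(\gamma)<\frac{J^*(\gamma)}{(1+\eps)^2},\qquad
\hat J_\gamma(\Pi X(\gamma))>(1+4\eps)J^*(\gamma),\qquad
\int_I\|\Pi X'(t)\|_F\,dt>3\eps\sqrt{J^*(\gamma)}.
\]
Suppose that the first event, $\Omega$, has probability at least $\delta$. The solution $\hat X(\gamma)$ is a $1$-Lipschitz function of $\Pi A$, so it is integrable. Theorem~\ref{thm:lift} and Jensen's inequality give a matrix $X$ with
\[
J_\gamma(X)\le(1+\eps)^2\,\E_\Omega\hat J^*(\gamma)<J^*(\gamma),
\]
which is impossible. Suppose that the second or the third event has probability at least $\delta$. By (G2), the conditional mean of its left side on that event is at most its right side, which is again impossible.

Outside these events, $(1+\eps)^{-2}J^*(\gamma)\le\hat J^*(\gamma)\le\hat J_\gamma(\Pi X(\gamma))\le(1+4\eps)J^*(\gamma)$. Inequality \eqref{eq:strong} for \eqref{RP} then gives $\|\hat X(\gamma)-\Pi X(\gamma)\|_F^2\le C\eps J^*(\gamma)$. As the parameter moves through $I$, both optimal values change by a factor of at most $1+\eps$. Both $\hat X$ and $\Pi X$ move by at most $C\eps\sqrt{J^*(\gamma)}$, by \eqref{eq:path} and by the bound on the integral. So, with probability at least $1-3\delta$, both conclusions hold on all of $I$ with $C\eps$ in place of $\eps$.

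At most $1+2\eps^{-1}\log(\gamma_1/\gamma_0)$ such intervals cover $[\gamma_0,\gamma_1]$. A union bound and a rescaling of $\eps$ and $\delta$ complete the proof.
\end{proof}

\begin{corollary}\label{cor:rec}
Suppose that \eqref{CCM} perfectly recovers $\mathcal V$ at $\gamma$ with separation $\Delta$. Let $0<\tau\le\Delta/4$, and let $m$ be as in Theorem~\ref{thm:main} with $\gamma_0=\gamma_1=\gamma$. Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item $\RI_\tau(\gamma)\ge1-\eps-8\eps J^*(\gamma)/(n\tau^2)$.
\item If also $m\ge8\log(K^2/\delta)$, then all pairs are correct after at most $4\eps J^*(\gamma)/\tau^2$ points are removed.
\end{enumerate}
\end{corollary}

\begin{proof}
On the event of Theorem~\ref{thm:main}, at most $4\eps J^*(\gamma)/\tau^2$ indices have $\|\hat x_i-\Pi x_i\|>\tau/2$. They appear in at most a fraction $8\eps J^*(\gamma)/(n\tau^2)$ of the pairs. Remove them. A remaining pair inside a cluster is correct. A remaining pair from two clusters is correct unless $\|\Pi(x_i-x_j)\|\le\Delta/2$, which has probability at most $\exp(-m/8)\le\eps\delta$ by \eqref{eq:tail}. Markov's inequality gives the first statement. A union bound over the pairs of clusters gives the second.
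\end{proof}

\begin{remark}
We add three remarks on these results.
\begin{enumerate}
\item The corollary assumes only that recovery takes place, so it covers nearest-neighbor weights. If the scale-invariant quantity $J^*(\gamma)/(n\Delta^2)$ is bounded, then $O(\sqrt{\log n})$ dimensions give $\RI_{\Delta/4}(\gamma)\ge0.99$, whatever $K$ and $d$ are.
\item One cannot expect all points of a cluster to fuse exactly in such low dimension. Take a star with unit weights whose center is $0$ and whose leaves are the vectors $\pm\mathbf e_i$. By \eqref{eq:kkt}, it fuses completely if and only if $\gamma\ge1$. After projection the threshold is $\max_i\|\Pi\mathbf e_i\|$, which tends to infinity in probability if $m=o(\log n)$.
\item The argument for the optimal value also applies to multifacility location, where one minimizes $\sum_{i<j}w_{ij}\|x_i-x_j\|+\sum_{i,j}w'_{ij}\|x_i-a_j\|$ with nonnegative weights. A dimension of the order in \eqref{eq:m} preserves this minimum up to a factor $1\pm\eps$ with probability $1-\delta$.
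\end{enumerate}
\end{remark}

\section{Optimality of the Embedding Dimension}\label{sec:lower}
In this section, we show that the order $\sqrt{\log n}$ cannot be improved, even if the tuning parameter is chosen after seeing $\Pi$. The construction uses the fact that the total variation of piecewise constant vector fields relaxes to the nuclear norm of the gradient; see \citet{babadjian}. The identity on $\R^d$ has nuclear norm $d$, whereas $\Pi$ has nuclear norm $O(\sqrt{md})$. We realize this gap with $\exp(O(d^2))$ points.

\begin{theorem}\label{thm:lower}
For every $\nu\in(0,1)$ there are $c_\nu,C_\nu>0$ with the following property. For every $r\ge2$ and every even $n\ge C_\nu$, there are $n$ data points, weights, and a partition $\mathcal V$ into two equal clusters such that:
\begin{enumerate}
\item \eqref{CCM} perfectly recovers $\mathcal V$ for every $\gamma\in[1,r)$. The separation $\Delta$ at $\gamma=1$ satisfies $J^*(1)\le C_\nu n\Delta^2$.
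\item If $m\le c_\nu r^{-2}\sqrt{\log n}$, then with probability at least $1-\nu$,
\begin{align*}
\hat J^*(\gamma)&\le\nu J^*(\gamma)&&\text{for all }\gamma\in[1,r),\\
\RI_\tau(\gamma)&\le\tfrac12+\nu&&\text{for all }\gamma>0\text{ and all }\tau\in[0,\Delta].
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\nu$ is small with $1/\nu$ an integer, and it suffices to prove the second statement with $C\sqrt\nu$ in place of $\nu$. Put $N=n/2$, and let $\varphi$ be the standard Gaussian density on $\R^d$, with $d$ chosen below.

\emph{Step 1: a partition of Gaussian space.}
Let $\mathcal N$ be a $\nu$-net of the unit sphere of $\R^d$ that contains the coordinate vectors and has at most $(3/\nu)^d$ points. Consider the hyperplanes
\[
\{x:\langle\theta,x\rangle=j\nu\},\qquad\theta\in\mathcal N,\quad j\in\mathbb Z,\quad|j|\le\nu^{-2}.
\]
Since $H$ hyperplanes cut $\R^d$ into at most $(H+1)^d$ cells, there are at most $\exp(Cd^2\log(1/\nu))$ cells. Take the largest $d$ for which this bound is at most $\nu^4N/2$. Then $d$ has order $\sqrt{\log n/\log(1/\nu)}$. Choose $c_\nu$ so that the hypothesis on $m$ implies $m\le\nu^5d/r^2$.

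Slice each cell of Gaussian measure $p$ by parallel hyperplanes into $\lceil pN/(1+\nu^4)\rceil$ parts of equal measure. This gives at most $N$ parts. Slice further until there are exactly $N$ closed convex polyhedra $Q_1,\dots,Q_N$. Their measures $p_i$ sum to $1$ and satisfy
\begin{equation}\label{eq:p}
Np_i\le1+\nu^4,\qquad\text{hence}\qquad\sum_i|1-Np_i|\le2\nu^4N.
\end{equation}

\emph{Step 2: the instance.}
With $\mathcal H$ denoting $(d-1)$-dimensional surface measure, put
\[
a_i=\frac N{\sqrt d}\int_{Q_i}x\,\varphi(x)\,dx,\qquad w_{ij}=\frac N{\sqrt d}\int_{Q_i\cap Q_j}\varphi\,d\mathcal H\quad(i\ne j).
\]
The gradient of $\varphi$ is $-x\varphi$, so the divergence theorem gives
\begin{equation}\label{eq:flow}
a_i=\sum_{j\ne i}w_{ij}z_{ij},
\end{equation}
where $z_{ij}=-z_{ji}$ is the unit normal of the common face that points into $Q_i$. By Cauchy--Schwarz and \eqref{eq:p}, $\sum_i\|a_i\|^2\le2N$. Each $Q_i$ lies in one orthant. Pairing $a_i$ with the normalized sign vector of that orthant gives $\sum_i\|a_i\|\ge N\sqrt{2/\pi}$, and so $\sum_i\|a_i\|^2\ge2N/\pi$.

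The two clusters are $\{(a_i,\nu)\}_{i\le N}$ and $\{(a_i,-\nu)\}_{i\le N}$ in $\R^{d+1}$. Each carries the weights $w_{ij}$. The \emph{twins} $(a_i,\nu)$ and $(a_i,-\nu)$ are joined with weight $\nu/r$, and all other weights are zero. By \eqref{eq:kkt} and \eqref{eq:flow}, for $\gamma\in[1,r)$ the solution equals $(0,\pm\nu(1-\gamma/r))$ on the two clusters. Hence $\nu\le\Delta\le2\nu$, and $2N/\pi\le J^*(\gamma)\le J_\gamma(0)\le3N$ for these $\gamma$. This proves the first statement.

\emph{Step 3: a cheap candidate after projection.}
Write $\Pi=(\Pi_0,u)$, where $u$ is the last column. For large $n$, with probability at least $1-2\nu$,
\[
d/4\le\|\Pi_0\|_F^2\le4d\qquad\text{and}\qquad0<\|u\|\le\nu^{-1/2}.
\]
Fix such a $\Pi$. Let $\pi_1,\dots,\pi_m$ be the rows of $\Pi_0$, and choose $\theta_k\in\mathcal N$ within distance $\nu$ of $\pi_k/\|\pi_k\|$. The staircase function
\[
q(y)=\nu\sum_{|j|\le\nu^{-2}}\big(\mathbf 1[y>j\nu]-\tfrac12\big)
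\]
satisfies $|q|\le2/\nu$ and $|q(y)-y|\le\nu+(|y|-1/\nu)_+$. Define
\[
f(x)=d^{-1/2}\big(\|\pi_k\|\,q(\langle\theta_k,x\rangle)\big)_{k\le m}\in\R^m.
\]
This map has a constant value $f_i$ on the interior of $Q_i$, and
\begin{equation}\label{eq:f}
\|f_i\|\le4/\nu,\qquad\int\big\|f(x)-\Pi_0x/\sqrt d\big\|^2\varphi(x)\,dx\le C\nu^2.
\end{equation}
We have $\Pi_0a_i-f_i=N\int_{Q_i}(\Pi_0x/\sqrt d-f)\varphi\,dx+(Np_i-1)f_i$. So Cauchy--Schwarz, \eqref{eq:p} and \eqref{eq:f} give $\sum_i\|\Pi_0a_i-f_i\|^2\le C\nu^2N$.

The $k$th coordinate of $f$ jumps by $\nu\|\pi_k\|/\sqrt d$ across parallel hyperplanes. Their total Gaussian area is at most $(2\pi)^{-1/2}\sum_j\exp(-j^2\nu^2/2)\le2/\nu$. Hence
\[
\sum_{i<j}w_{ij}\|f_i-f_j\|\le\frac{2N}d\sum_k\|\pi_k\|\le4N\sqrt{m/d}\le4N\nu^{5/2}/r.
\]
Consider the convex clustering problem with the $N$ data points $\Pi_0a_i$ and weights $w_{ij}$, and let $\hat y_1,\dots,\hat y_N$ be its solution. For $\gamma\le r/\sqrt\nu$, the candidate $(f_i)$ has objective value at most $C\nu^2N$ in this problem. Using $f_i$ for both twins in \eqref{RP} gives $\hat J^*(\gamma)\le C\nu^2N+\nu^2\|u\|^2N\le C\nu N$. This proves the bound on the optimal value.

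\emph{Step 4: failure of recovery.}
By \eqref{eq:kkt}, the solution of \eqref{RP} at the $i$th pair of twins is
\[
\hat y_i\pm\nu\big(\|u\|-\gamma/r\big)_+\frac u{\|u\|}.
\]
If $\gamma>r/\sqrt\nu$, twins coincide. Then no pair of twins is correct, and exactly two of the four pairs formed from indices $i\ne j$ are correct. So $\RI_\tau(\gamma)\le1/2$.

Now let $\gamma\le r/\sqrt\nu$. By \eqref{eq:strong}, $\sum_i\|\hat y_i-f_i\|^2\le C\nu^2N$. Put $\hat y(x)=\hat y_i$ on $Q_i$. By \eqref{eq:p} and \eqref{eq:f}, $\int\|\hat y(x)-\Pi_0x/\sqrt d\|^2\varphi\,dx\le C\nu^2$. Let $x,x'$ be independent standard Gaussian vectors, and put $Y=\Pi_0(x-x')/\sqrt d$. Markov's inequality gives
\[
\PP_{x,x'}\big[\|\hat y(x)-\hat y(x')\|\le2\nu\big]\le C\nu+\PP_{x,x'}\big[\|Y\|^2\le16\nu\big]\le C\sqrt\nu.
\]
For the last step, note that $Y$ is a centered Gaussian vector with $\E\|Y\|^2\ge1/2$, so that $\E\exp(-\|Y\|^2/\nu)\le(1+2\E\|Y\|^2/\nu)^{-1/2}\le\sqrt\nu$.

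By \eqref{eq:p}, the distribution $(p_i)$ is within $\nu^4$ of uniform in total variation. Since $\tau\le2\nu$, at most $C\sqrt\nu N^2$ pairs inside the clusters are correct. There are $N^2$ pairs across the clusters, out of $N(2N-1)$ in all. Thus $\RI_\tau(\gamma)\le\frac12+C\sqrt\nu$ for large $N$.
\end{proof}

\section{Conclusion and Future Works}\label{sec:con}
In this paper, we proved that $\Theta(\sqrt{\log n})$ is the embedding dimension at which a Gaussian projection preserves the weighted convex clustering model to a fixed accuracy. The upper bound holds for all data and weights, and it covers the optimal value, the solution, and approximate cluster recovery. The lower bound holds already for two clusters.

Several questions remain open. Our bounds match in $n$ for each fixed $\eps$, but we have not shown that the product $\eps^{-2}\sqrt{\log n}$ is necessary. The weights in Theorem~\ref{thm:lower} are specially designed, and particular rules such as nearest-neighbor weights may allow a smaller dimension. Finally, our proofs use Gaussian matrices, and it would be useful to extend the lifting theorem to sparse or fast transforms.

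\end{document}
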